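# Algorithms and Theory for Adaptive Posterior Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a posterior distribution can always be made to contract as fast as a frequentist estimator, in an arbitrary metric and adaptively. We prove that in every dominated model, for every metric and every estimator, there is a proper prior whose posterior loss is at most three times that of the estimator in root mean square, at every parameter, up to an arbitrarily small additive term. No testing, entropy or compactness condition is needed. In totally bounded models we obtain the optimal factor 2 for the expected loss. There we also obtain credible balls with nearly nominal frequentist coverage and adaptive radius. Some moment condition is necessary: if the estimator adapts only in probability, then half of the posterior mass can be made to follow it, and in general no more. For finite models we compute a suitable prior by convex optimization. The proofs treat the posterior as a distribution-weighted combination, in the sense of multiple-source adaptation.

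## 1 Introduction

A Bayesian analysis of a complex model is often judged in a loss that has little to do with the likelihood. In density estimation one may need accuracy at every point. In the study of a large discrete distribution, only the entropy may matter. The difficulty of the true parameter, such as its smoothness, is usually unknown. Estimators that adapt to this difficulty are available for many such problems. We ask whether, whenever such an estimator exists, some prior makes the *whole posterior* contract at the same adaptive rate.

For the Hellinger distance and similar metrics, Ghosal et al. (2000) derived contraction rates from tests and entropy bounds. That approach can lose polynomial factors in stronger norms (Giné and Nickl, 2011), and optimal sup-norm rates have required arguments specific to the model (Castillo, 2014). The closest work to ours is that of Hoffmann et al. (2015). They explained this obstruction, constructed adaptive priors for the sup-norm in Gaussian white noise, and gave sufficient conditions for sieve priors under a general loss. Castillo and Mismer (2021) and Naulet (2022) gave further adaptive constructions for densities. Lee and Lee (2018) defined a Bayesian minimax risk by optimizing over priors, and showed that it has the frequentist order in covariance estimation.

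A related question concerns uncertainty quantification. Honest adaptive $L^2$ confidence balls exist when the smoothness lies in a range $[b,2b]$ (Robins and van der Vaart, 2006). Szabó et al. (2015) showed that standard hierarchical Bayes credible balls are overconfident on this range, and repaired them by choosing the prior from the data. Müller and Norets (2016) and Duanmu et al. (2023) used fixed points to obtain priors with correct coverage, but did not establish adaptive size.

To our knowledge, neither question has been answered for general models. We answer both with tools that Hoffman, Mohri and Zhang (2018) developed for multiple-source adaptation, building on Mansour et al. (2008). Their predictor weights each source by its density at the observed point. A fixed-point lemma selects weights that serve all sources at once, and their algorithm rests on the convexity of a ratio $J_z^2/K_z$. We take the sources to be the parameters of the model, and we combine the *errors* of the given estimator. The weights are then a prior.

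Minimizing the convex ratio gives our main result, which holds in every dominated model. It also gives an algorithm with a global guarantee. The fixed-point lemma gives the optimal constant and the credible balls. A counterexample identifies the limit of the transfer from estimators to posteriors.

Our priors are discrete and are built from the estimator. Except in Theorem 3, they depend on the sample size. In nonparametric models the results are existence theorems, and we do not claim that the priors are practical.

## 2 Problem setup

Let $\Theta$ be an arbitrary set. For $\theta\in\Theta$, the observation $X$ has law $P_\theta$, with density $D_\theta$ with respect to a $\sigma$-finite measure $\mu$. We write $\|f\|_\theta^2=\int D_\theta f^2\,d\mu$.

The quantity of interest is $\psi(\theta)$, where $\psi$ maps $\Theta$ to a metric space $(\mathcal T,d)$. Inside distances we abbreviate $\psi(\theta)$ to $\theta$. An estimator is a map $T$ into $\mathcal T$ such that $x\mapsto d(T(x),\theta)$ is measurable for each $\theta$. Randomized estimators are included, since appending independent noise to $X$ does not change any posterior.

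For nonnegative summable weights $z=(z_\theta)_{\theta\in\Theta}$, put $K_z=\sum_\theta z_\theta D_\theta$. We call $z$ *dominating* if $K_z>0$ holds $P_\theta$-almost surely for every $\theta$. Dominating weights always exist (Halmos and Savage, 1949). By a *prior* we mean dominating weights of total mass one. The posterior is therefore defined almost surely under every parameter:
$$
\Pi_z(\theta\mid x)=\frac{z_\theta D_\theta(x)}{K_z(x)}.
$$
It does not change when $z$ is rescaled. The *posterior loss* at $\theta$ is
$$
W_z(\theta,x)=\sum_{\theta'}\Pi_z(\theta'\mid x)\,d(\theta',\theta).
$$
This quantity measures the spread of the posterior as well as its location. A good posterior mean does not make it small.

The uniform prior can fail even in a finite model. Let $\Theta=\{0,\dots,p\}$ carry the discrete metric, and let $X$ equal $\theta$ with probability $1-\alpha$ and $0$ otherwise. The estimator $T=X$ has risk at most $\alpha$. Under the uniform prior, the posterior loss at $\theta=0$ is $p\alpha/(1+p\alpha)$, which tends to one as $p$ grows.

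Given one real function $h_\theta$ for each parameter, the *distribution-weighted combination* is
$$
h_z(x)=\frac{J_z(x)}{K_z(x)},\qquad J_z=\sum_\theta z_\theta D_\theta h_\theta .
$$
For $h_\theta(x)=d(T(x),\theta)$, the triangle inequality gives
$$
W_z(\theta,x)\le h_\theta(x)+h_z(x). \tag{1}
$$
Each $h_\theta$ is small under its own law $P_\theta$. We seek $z$ such that $h_z$ is comparably small under all these laws.

Averaged over $\theta\sim z$, the two terms on the right of (1) have equal expectations. This is the familiar factor 2 for posterior sampling (Cover and Hart, 1967; Haussler et al., 1994; Jalal et al., 2021). Asilis et al. (2025) give a worst-case version for finite realizable learning problems with a known marginal. We need a comparison at each individual parameter of an arbitrary model.

## 3 Theoretical analysis

We first give the results that hold in every dominated model. We then sharpen them under total boundedness.

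### 3.1 Arbitrary dominated models

**Theorem 1.** *Let $T$ be an estimator with $\|d(T,\theta)\|_\theta<\infty$ for every $\theta$. For any $\eta>0$, there is a prior $z$ such that*
$$
\|W_z(\theta,\cdot)\|_\theta\le 3\,\|d(T,\theta)\|_\theta+\eta\qquad\text{for all }\theta\in\Theta .
$$

The proofs for this subsection are in Appendix B. The bound also covers parameters outside the countable support of $z$. Since it compares entire risk functions, any adaptivity of $T$ passes to the posterior. Any positive moment suffices.

**Corollary 2.** *Consider a sequence of dominated models with observations $X_n$ and parameter set $\Theta=\bigcup_\beta\Theta_\beta$. Let $\epsilon_{n,\beta}$ be rates with $\inf_\beta\epsilon_{n,\beta}>0$ for each $n$. Suppose that, for some $q\in(0,2]$, estimators $T_n$ satisfy*
$$
\sup_{\theta\in\Theta_\beta}\mathbb E_\theta\, d(T_n,\theta)^q\le C_\beta\,\epsilon_{n,\beta}^q\qquad\text{for all }n,\beta .
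$$
*Then there are priors $z_n$ such that, for all $n$, $\beta$ and $M>0$,*
$$
\sup_{\theta\in\Theta_\beta}\mathbb E_\theta\,\Pi_{z_n}\big(d(\cdot,\theta)>M\epsilon_{n,\beta}\mid X_n\big)\le\big(3\sqrt{C_\beta}+1\big)M^{-q/2}.
$$

Conversely, a posterior draw is itself an estimator. Thus a family of rates as above is attainable by estimators in some positive moment if and only if it is attainable by posteriors in some positive moment.

When an error bound can be computed from the data, one prior serves all sample sizes.

**Theorem 3.** *Consider a sequence of dominated models on the same set $\Theta$. Let $C_n=C_n(X_n)\subseteq\Theta$ satisfy $\sup_\theta P_\theta(\theta\notin C_n)\le\alpha_n$, where $\sum_n\alpha_n<\infty$. Then there is a single prior $z$ with*
$$
\sup_\theta\mathbb E_\theta\,\Pi_z(\Theta\setminus C_n\mid X_n)\to0 .
$$
*In particular, suppose that $X_n$ is an i.i.d. sample of size $n$, and that $\sup_\theta P_\theta(d(T_n,\theta)>\epsilon_n)\le1/4$ for large $n$. Put $m_n=\lceil16\log n\rceil$. Then a single prior satisfies*
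$$
\sup_\theta\mathbb E_\theta\,\Pi_z\big(d(\cdot,\theta)>2\epsilon_{\lfloor n/m_n\rfloor}\mid X_n\big)\to0 .
$$

### 3.2 Totally bounded models

Call the model *totally bounded* if, for each $\gamma>0$, it has a finite $\gamma$-net. This means parameters $\theta_1,\dots,\theta_p$ such that every $\theta$ satisfies $d(\theta,\theta_k)\le\gamma$ and $\mathrm{TV}(P_\theta,P_{\theta_k})\le\gamma$ for some $k$. The upper bounds below are proved in Appendix C, and the lower bounds in Appendix A.

**Theorem 4.** *In a totally bounded model, for any estimator $T$ and any $\eta>0$, there is a prior $z$ such that*
$$
\mathbb E_\theta W_z(\theta,X)\le2\,\mathbb E_\theta\, d(T,\theta)+\eta\qquad\text{for all }\theta\in\Theta .
$$
*No smaller constant than 2 is valid for all finite models.*

In such models, the Bayesian minimax risk $\inf_z\sup_\theta\mathbb E_\theta W_z(\theta,X)$ therefore lies between the frequentist minimax risk and twice that risk.

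The next result shows that the moment condition in Corollary 2 cannot be replaced by a bound in probability.

**Theorem 5.** *Let $0<\alpha<1/10$, and consider an estimator and radii $r(\theta)$ satisfying*
$$
P_\theta\big(d(T,\theta)>r(\theta)\big)\le\alpha\qquad\text{for all }\theta. \tag{2}
$$

*(i) If $\Theta$ is finite, then for any $\eta>0$ some prior satisfies, for all $\theta$,*
$$
\mathbb E_\theta\Pi_z\big(d(\cdot,\theta)\le2r(\theta)\mid X\big)\ge\tfrac12-\alpha-\eta .
$$

*(ii) For every $M\ge1$, there are a finite model, an estimator and radii satisfying (2) such that every prior has a parameter $\theta$ with*
$$
\mathbb E_\theta\Pi_z\big(d(\cdot,\theta)\le Mr(\theta)\mid X\big)\le\tfrac12+3\alpha .
$$

We turn to credible sets, with $\mathcal T$ a Banach space. Let $\bar\theta$ be the posterior mean of $\psi$. Let $\rho_\tau$ be the smallest radius of a closed ball around $\bar\theta$ with posterior mass at least $1-\tau$.

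**Theorem 6.** *Let the model be totally bounded. Suppose that an estimator $T$ and a statistic $\hat r\ge r_0>0$ satisfy $\mathbb E_\theta[d(T,\theta)/\hat r]\le1$ for all $\theta$. For any $\tau,\delta,\eta>0$ with $\tau+\delta<1$, there is a prior such that, for all $\theta$,*
$$
P_\theta\big(d(\bar\theta,\theta)\le\rho_\tau+\eta\big)\ge1-\tau-\delta,
\qquad
\mathbb E_\theta\Big[\frac{\rho_\tau}{\hat r}\Big]\le\frac6\tau+\frac6\delta .
$$

By Markov's inequality, the hypothesis makes multiples of $\hat r$ honest confidence radii. The conclusion is that the usual credible ball is honest, with a radius of at most the same order. The radius is not multiplied by any inflation factor, and the size bound does not depend on $\eta$.

## 4 Algorithms

We now explain how the prior of Theorem 1 is found. It comes from a convex problem, which a simple iteration solves when the model is finite.

### 4.1 Optimization problem

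Theorems 1 and 3 rest on the following property of distribution-weighted combinations.

**Lemma 7.** *Let $h_\theta\ge0$ and $\|h_\theta\|_\theta<\infty$ for every $\theta$. For any $\eta>0$, there is a prior $z$ such that*
$$
\|h_z-h_\theta\|_\theta^2\le\|h_\theta\|_\theta^2+\eta^2\qquad\text{for all }\theta .
$$
*In particular, $\|h_z\|_\theta\le2\|h_\theta\|_\theta+\eta$.*

The lemma can be read as a complete class theorem for estimating a loss (see Kiefer, 1977, for that problem). Without compactness, the classical theorems of this kind produce limits of Bayes rules (Wald, 1950). We need an actual prior, since a limit need not have a posterior.

The prior is a normalized approximate solution of
$$
\min_{z\ge z^0}F(z),\qquad F(z)=\int_{K_z>0}\frac{J_z^2}{K_z}\,d\mu, \tag{3}
$$
where $z^0$ is a fixed prior. Hoffman et al. (2018) proved this ratio convex and used it in one half of a difference-of-convex decomposition. Here it is the whole objective.

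### 4.2 Decomposition of an increment

Let $e_\theta$ denote unit mass at $\theta$. The effect of adding mass at one parameter can be written exactly.

**Proposition 8.** *Let $z$ be dominating, with $F(z)<\infty$, and let $\|h_\theta\|_\theta<\infty$. For every $t>0$,*
$$
\frac{F(z+te_\theta)-F(z)}{t}=\|h_\theta\|_\theta^2-\int_{K_z>0} D_\theta\,\frac{K_z}{K_z+tD_\theta}\,(h_z-h_\theta)^2\,d\mu .
$$

Thus, if a parameter violates the conclusion of Lemma 7, adding a little mass there lowers $F$.

### 4.3 Multiplicative algorithm

Let $\Theta=\{1,\dots,p\}$. Suppose that all $h_k$ take values in one interval of length one containing zero. Define
$$
G_k(z)=\|h_z-h_k\|_k^2-\|h_k\|_k^2 .
$$
Fix $\eta\in(0,1]$ and start from $z_k=1/p$. In each round, estimate every $G_k(z)$ to within $\eta/4$. If some estimate exceeds $\eta$, multiply one such $z_k$ by $1+\eta/2$. Otherwise, normalize $z$ and stop.

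**Proposition 9.** *The algorithm stops after at most $3p\,\eta^{-1}\log(5p/\eta)$ updates. Its output satisfies $G_k(z)\le5\eta/4$ for all $k$.*

Both propositions are proved in Appendix D. Each $G_k$ is the expectation of a function bounded by one. If the laws $P_k$ can be sampled and the functions $D_k,h_k$ evaluated, Monte Carlo estimates therefore give a cost polynomial in $p$ and $1/\eta$.

## 5 Applications

Each application combines our theorems with a known frequentist result.

### 5.1 Density estimation in the sup-norm

Let $\Theta_{\beta,L}$ be the set of probability densities on $\mathbb R$ with $\beta$-Hölder norm at most $L$, and fix $\bar\beta<\infty$. Giné and Nickl (2010) construct an estimator from $n$ i.i.d. observations whose expected sup-norm error on $\Theta_{\beta,L}$ is $O(\epsilon_{n,\beta})$, for all $0<\beta\le\bar\beta$ and all $L$. Here $\epsilon_{n,\beta}=(\log n/n)^{\beta/(2\beta+1)}$ is the minimax rate. Corollary 2, with $q=1$ and $d(f,g)=\min(1,\|f-g\|_\infty)$, gives the following.

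**Corollary 10.** *There are priors $z_n$ on densities such that, for all $0<\beta\le\bar\beta$, all $L$ and all $M_n\to\infty$,*
$$
\sup_{f\in\Theta_{\beta,L}}\mathbb E_f\,\Pi_{z_n}\big(g:\|g-f\|_\infty>M_n\epsilon_{n,\beta}\mid X_n\big)\to0 .
$$

The adaptive density results cited in Section 1 assume a compact domain and a density bounded away from zero. Corollary 10 needs neither assumption, nor any tail condition. These classes need not be totally bounded in the Hellinger distance.

### 5.2 Honest adaptive credible balls

Observe $X_i=\theta_i+n^{-1/2}\xi_i$ for $i\ge1$, with independent standard normal $\xi_i$. Fix $b,L>0$. Let $S^\beta=\{\theta:\sum_i i^{2\beta}\theta_i^2\le L^2\}$, and take $\Theta=S^b$ with the $\ell_2$ distance.

**Corollary 11.** *For any $\tau,\delta>0$ with $\tau+\delta<1$, there are priors $z_n$ with the following properties. The ball of radius $\rho_\tau+e^{-n}$ around the posterior mean has coverage at least $1-\tau-\delta$ at every $\theta\in S^b$. For every $\beta\in[b,2b]$, its radius is $O_P(n^{-\beta/(2\beta+1)})$ uniformly on $S^\beta$.*

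The proof is in Appendix E. The overconfidence found by Szabó et al. (2015) is thus avoidable with a prior chosen before the data are seen. No parameter has to be excluded by a self-similarity condition.

## 6 Conclusion

In every dominated model, a proper posterior can match the risk function of any estimator up to a constant factor and an arbitrarily small additive term. Under total boundedness the best factor is 2, and credible balls can match honest confidence balls. Adaptation in probability alone transfers to only half of the posterior mass. We have not determined when a single prior, independent of the sample size, attains all the rates in Corollary 2.

## A Lower bounds

**Optimality of the constant in Theorem 4.** Let $\Theta=\{0,\dots,p\}$, with $d(0,k)=1$ and $d(j,k)=2$ for distinct $j,k\ge1$. Let $X=0$ if $\theta=0$, and $X=1$ otherwise. The estimator $T\equiv0$ has risk at most one. For any prior, the posterior at $X=1$ is supported on $\{1,\dots,p\}$ and gives some $k$ mass at most $1/p$. The posterior loss at that $k$ is at least $2(1-1/p)$. Let $p\to\infty$. ∎

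**Proof of Theorem 5(ii).** Let $m=\lceil1/\alpha\rceil$, let $p$ be large, and put
$$
\Theta=\{-,+\}\times\{1,\dots,p\},\qquad \mathcal X=\{-,+\}\times\{2-m,\dots,p\}.
$$
Distinct parameters $(\sigma,j)$ and $(\sigma,j')$ are at distance $(2M)^{\max(j,j')}$. Parameters of opposite signs are at distance $(2M)^{p+1}$. This is an ultrametric. With $r(\sigma,j)=(2M)^j$, the ball of radius $Mr(\sigma,j)$ around $(\sigma,j)$ is $\{(\sigma,j'):j'\le j\}$.

Under $(\sigma,j)$, the observation is *clean* with probability $1-\alpha$, and is then uniform on $\{\sigma\}\times\{j-m+1,\dots,j\}$. Otherwise it is *noisy*, and uniform on $\mathcal X$. The flag $c$ recording the case is not observed. The estimator $T(\sigma,i)=(\sigma,\max(i,1))$ is within $r(\theta)$ of $\theta$ on clean observations, so (2) holds.

Fix a prior $z$. By symmetry, assume that the negative parameters have total mass at most $1/2$. Suppose, for a contradiction, that at every $\theta$ the ball of radius $Mr(\theta)$ has expected posterior mass above $1/2+3\alpha$. The laws under $(-,j)$ and $(-,j-1)$ are within $1/m\le\alpha$ in total variation. Hence, for $j\ge2$,
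$$
\mathbb E_{(-,j)}\Pi_z\big(\{(-,j'):j'<j\}\mid X\big)\ge\tfrac12+2\alpha . \tag{4}
$$

Draw $\theta\sim z$ and then $(c,X)$. Draw $(\theta',c')$ independently from the conditional law of $(\theta,c)$ given $X$. The pairs $(\theta,c)$ and $(\theta',c')$ are exchangeable. Given $(\theta,c,X)$ and that $c'$ is noisy, $\theta'$ has law $z$.

Let $A_j$ be the event that $\theta$ is negative with index at least $j$, and put $Z_j=\Pr(A_j)$. Let $E$ be the event that $\theta'$ is negative with a smaller index than $\theta$. For $j\ge2$, (4) gives $\Pr(A_j\cap E)\ge(1/2+2\alpha)Z_j$. We bound this probability from above in four cases.

1. If $c$ is noisy, the contribution is at most $\alpha Z_j$.
2. If $c$ is clean and $c'$ is noisy, it is at most $\frac12\Pr(A_j,\ c\text{ clean},\ c'\text{ noisy})$.
3. If both are clean and $\theta'$ has index at least $j$, exchangeability bounds it by $\frac12\Pr(A_j,\ \text{both clean})$.
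4. If both are clean and $\theta'$ has index below $j$, the two indices differ by less than $m$. The contribution is then at most $Z_j-Z_{j+m}$.

The total is at most $(\alpha+\frac12)Z_j+Z_j-Z_{j+m}$. Therefore $Z_{j+m}\le(1-\alpha)Z_j$ for $j\ge2$, and $Z_{p-m+1}$ is exponentially small in $p$, uniformly in $z$.

Now take $\theta=(-,p)$. A clean observation from $\theta$ can be produced cleanly only by negative parameters of index at least $p-m+1$. For such an observation,
$$
\Pr(c'\text{ clean}\mid X)\le Z_{p-m+1}\,|\mathcal X|/\alpha ,
$$
which is at most $\alpha$ for large $p$. Under $\theta$, the expected posterior mass of all negative parameters is thus at most $\alpha+\alpha+1/2$. This is the required contradiction. ∎

The radii in this example are the minimax rates of the nested classes $\{(\sigma,i):i\le j\}$, for $j\ge2$. Indeed, $(\sigma,j)$ and $(\sigma,j-1)$ are at distance $r(\sigma,j)$, while their laws are within $\alpha$ in total variation.

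## B Theoretical analysis for dominated models

We use the following form of the variational principle of Ekeland (1974).

**Theorem 12 (Ekeland).** *Let $(\mathcal Z,\varrho)$ be a complete metric space, and let $F:\mathcal Z\to[0,\infty]$ be lower semicontinuous and finite somewhere. For any $\kappa>0$, there is $z$ with $F(z)<\infty$ and $F(z')\ge F(z)-\kappa\varrho(z,z')$ for all $z'$.*

We prove Lemma 7 for countably many dominated models on $\Theta$ at once. The sample space is then the disjoint union of their sample spaces. Each $D_\theta$ integrates to one on every piece, and $\|f\|_\theta^2=\sum_n\mathbb E_\theta f(X_n)^2$. Proposition 8 remains valid, since its proof does not use the normalization of $D_\theta$.

**Proof of Lemma 7.** Mix dominating priors for the individual models to obtain a prior $z^0$ that is dominating for all of them. Divide each $z^0_\theta$ by $1+\|h_\theta\|_\theta^2$ and renormalize. Jensen's inequality then gives
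$$
F(z^0)\le\sum_\theta z^0_\theta\|h_\theta\|_\theta^2<\infty .
$$
The set $\mathcal Z=\{z\in\ell_1(\Theta):z\ge z^0\}$ is complete. All its elements are dominating and countably supported.

We check that $F$ is lower semicontinuous. Let $z^m\to z$ in $\ell_1$, and pass to a subsequence along which $F(z^m)$ tends to its lower limit. On each piece of the sample space, $K_{z^m}\to K_z$ in $L^1$. Along a further subsequence, the convergence holds almost everywhere. Fatou's lemma for sums gives $\liminf_m J_{z^m}\ge J_z$ pointwise. Thus
$$
\liminf_m \frac{J_{z^m}^2}{K_{z^m}}\ge \frac{J_z^2}{K_z}\qquad\text{almost everywhere on }\{K_z>0\}.
$$
Fatou's lemma for integrals gives $\liminf_m F(z^m)\ge F(z)$.

Apply Theorem 12 with $\kappa=\eta^2$. For any $\theta\in\Theta$ and $t>0$, the point $z+te_\theta$ lies in $\mathcal Z$ at distance $t$ from $z$. By Proposition 8,
$$
\int_{K_z>0} D_\theta\,\frac{K_z}{K_z+tD_\theta}\,(h_z-h_\theta)^2\,d\mu\le\|h_\theta\|_\theta^2+\eta^2 .
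$$
As $t\downarrow0$, the fraction increases to one. Since $z$ is dominating, monotone convergence gives the first claim. The second follows from the triangle inequality. Normalizing $z$ does not change $h_z$. ∎

**Proof of Theorem 1.** Apply Lemma 7 to $h_\theta=d(T,\theta)$. By (1),
$$
\|W_z(\theta,\cdot)\|_\theta\le\|h_\theta\|_\theta+\|h_z\|_\theta\le3\|h_\theta\|_\theta+\eta .\qquad∎
$$

**Proof of Corollary 2.** Since $q\le2$, the function $d^{q/2}$ is a metric. Apply Theorem 1 to it, with $\eta=\inf_\beta\epsilon_{n,\beta}^{q/2}$. For $\theta\in\Theta_\beta$,
$$
\mathbb E_\theta\sum_{\theta'}\Pi_{z_n}(\theta'\mid X_n)\,d(\theta',\theta)^{q/2}\le\big(3\sqrt{C_\beta}+1\big)\epsilon_{n,\beta}^{q/2}.
$$
Markov's inequality gives the result. ∎

**Proof of Theorem 3.** Choose positive numbers $v_n\to\infty$ with $V=\sum_n v_n\alpha_n<\infty$. On the $n$th sample space, set $h_\theta=\sqrt{v_n}\,\mathbf 1\{\theta\notin C_n\}$. Then $\|h_\theta\|_\theta^2\le V$, and on that space $h_z=\sqrt{v_n}\,\Pi_z(\Theta\setminus C_n\mid X_n)$. Lemma 7 with $\eta=1$ gives one prior such that
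$$
\sum_n v_n\,\mathbb E_\theta\big[\Pi_z(\Theta\setminus C_n\mid X_n)^2\big]\le(2\sqrt V+1)^2\qquad\text{for all }\theta .
$$
The first claim follows, since $v_n\to\infty$.

For the second claim we use the majority argument of Nemirovski and Yudin (1983). Take $m_n$ disjoint blocks of size $n'=\lfloor n/m_n\rfloor$ and apply $T_{n'}$ to each. Let $C_n$ contain the parameters within $\epsilon_{n'}$ of more than half of these estimates. For the finitely many small $n$, take $C_n=\Theta$. Hoeffding's inequality gives $P_\theta(\theta\notin C_n)\le e^{-m_n/8}\le n^{-2}$. For large $n$, any two members of $C_n$ are within $\epsilon_{n'}$ of a common estimate, so $C_n$ has diameter at most $2\epsilon_{n'}$. Now apply the first claim. ∎

## C Theoretical analysis for totally bounded models

The next lemma is the fixed-point lemma of Mansour et al. (2008) and Hoffman et al. (2018), stated for general losses. The proof is theirs. Let $\Delta$ be the probability simplex in $\mathbb R^p$.

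**Lemma 13.** *Let $L_1,\dots,L_p:\Delta\to\mathbb R$ be continuous, and let $\gamma>0$. There is $z\in\Delta$ with $L_k(z)\le\sum_jz_jL_j(z)+\gamma$ for all $k$.*

**Proof.** Adding a common constant, assume that all $L_k$ are nonnegative. By Brouwer's theorem, some $z\in\Delta$ satisfies
$$
z_k=\frac{z_kL_k(z)+\gamma/p}{\sum_jz_jL_j(z)+\gamma}\qquad\text{for all }k .
$$
Then $z_k>0$, and $L_k(z)=\sum_jz_jL_j(z)+\gamma-\gamma/(pz_k)$. ∎

The three proofs below share a construction. Let $B<\infty$ be the diameter of $\Theta$. Fix a prior $z^0$ and a $\gamma$-net $\theta_1,\dots,\theta_p$. For $z\in\Delta$, define
$$
w=\sum_kz_ke_{\theta_k}+\gamma z^0 .
$$
These weights are dominating and have mass $1+\gamma$. The prior we produce is $w/(1+\gamma)$. Whenever $0<K_{z^0}(x)<\infty$, the map $z\mapsto\Pi_w(\cdot\mid x)$ is continuous in total variation. By bounded convergence, the expectation of any bounded continuous functional of the posterior is continuous in $z$.

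Tonelli's theorem gives, for every $f\ge0$,
$$
\sum_\theta w_\theta\,\mathbb E_\theta f(\theta,X)=\sum_\theta w_\theta\,\mathbb E_\theta\sum_{\theta'}\Pi_w(\theta'\mid X)f(\theta',X). \tag{5}
$$

**Proof of Theorem 4.** Put $h_\theta=\min(d(T,\theta),B)$ and $a(\theta)=\mathbb E_\theta h_\theta$. We still have $d(\theta,\theta')\le h_\theta+h_{\theta'}$, so (1) holds. By (5),
$$
\sum_kz_k\,\mathbb E_{\theta_k}W_w(\theta_k,X)\le2\sum_\theta w_\theta a(\theta)\le2\sum_kz_ka(\theta_k)+2\gamma B .
$$
Apply Lemma 13 to $L_k(z)=\mathbb E_{\theta_k}W_w(\theta_k,X)-2a(\theta_k)$. It gives $z$ with $L_k(z)\le2\gamma B+\gamma$ for all $k$.

Replacing $\theta$ by a net point within $\gamma$ of it changes each of $\mathbb E_\theta W_w(\theta,X)$ and $a(\theta)$ by at most $\gamma(1+B)$. Hence, for every $\theta$,
$$
\mathbb E_\theta W_w(\theta,X)\le2a(\theta)+\gamma(4+5B).
$$
Choose $\gamma=\eta/(4+5B)$. ∎

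**Proof of Theorem 5(i).** Take all of $\Theta$ as the net. Draw $\theta\sim w/(1+\gamma)$, then $X\sim P_\theta$, and then $\theta'$ from the posterior. Given $X$, the two parameters are exchangeable. With probability at least $1-2\alpha$, both $d(T,\theta)\le r(\theta)$ and $d(T,\theta')\le r(\theta')$ hold. By symmetry, they hold together with $r(\theta')\le r(\theta)$ with probability at least $1/2-\alpha$. In that case $d(\theta,\theta')\le2r(\theta)$.

Thus the functions $L_k(z)=\mathbb E_{\theta_k}\Pi_w(d(\cdot,\theta_k)>2r(\theta_k)\mid X)$ satisfy
$$
\sum_kz_kL_k(z)\le(1+\gamma)(\tfrac12+\alpha).
$$
Apply Lemma 13 with $\gamma=\eta/2$. ∎

**Proof of Theorem 6.** Let $\kappa=\delta/3$ and $h_\theta=\min(d(T,\theta),B)/\hat r$. Then $0\le h_\theta\le B/r_0$ and $\mathbb E_\theta h_\theta\le1$. For a posterior $\Pi$ with mean $\bar\theta$, put $u(\theta)=d(\bar\theta,\theta)$, which is at most $B$. By convexity of the norm,
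$$
\int u\,d\Pi\le\iint d(\theta,\theta')\,d\Pi(\theta)\,d\Pi(\theta')\le2\hat r\,h_w .
$$
Markov's inequality gives
$$
\rho_\tau/\hat r\le2h_w/\tau . \tag{6}
$$

Coverage is not continuous in the posterior, so we smooth it. Let $Q(s)=\inf\{t:\Pi(u\le t)\ge s\}$, so that $\rho_\tau=Q(1-\tau)$. Define
$$
\rho^*=\frac1\kappa\int_{1-\tau-\kappa}^{1-\tau}Q(s)\,ds,\qquad
\phi(\theta,\Pi)=\min\Big\{1,\frac2\eta\big(u(\theta)-\rho^*\big)_+\Big\}.
$$
Consider two posteriors at total variation distance $t$. Their means differ by at most $Bt$. A maximal coupling then shows that the two laws of $u$ are at Wasserstein-1 distance at most $2Bt$. This distance equals the $L^1$ distance between the quantile functions. Hence $\rho^*$ and $\phi$ are continuous in $\Pi$.

Since $Q(1-\tau-\kappa)\le\rho^*\le\rho_\tau$, we have $\int\phi(\theta,\Pi)\,d\Pi(\theta)\le\tau+\kappa$. Set
$$
L_k(z)=\mathbb E_{\theta_k}\big[\phi(\theta_k,\Pi_w(\cdot\mid X))+\kappa h_w(X)\big].
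$$
By (5), $\sum_kz_kL_k(z)\le(1+\gamma)(\tau+2\kappa)$. Choose $z$ as in Lemma 13.

Let $\gamma\le\eta/2$, and let $\theta_k$ be a net point within $\gamma$ of $\theta$. If $u(\theta)>\rho_\tau+\eta$, then $u(\theta_k)>\rho^*+\eta/2$, so $\phi(\theta_k,\Pi)=1$. Therefore
$$
P_\theta\big(u(\theta)>\rho_\tau+\eta\big)+\kappa\,\mathbb E_\theta h_w
\le(1+\gamma)(\tau+2\kappa)+\gamma+\gamma\Big(1+\frac{\kappa B}{r_0}\Big).
$$
For small $\gamma$, the right side is at most $\tau+\delta$. Both terms on the left are nonnegative. This proves the coverage bound, and also $\mathbb E_\theta h_w\le3(\tau+\delta)/\delta$. Inequality (6) gives the bound on the radius. ∎

## D Analysis of the convex problem

**Proof of Proposition 8.** For $a>0$, $b\ge0$ and real $g,h$,
$$
\frac{(ag+bh)^2}{a+b}=ag^2+bh^2-\frac{ab}{a+b}(g-h)^2 .
$$
On $\{K_z>0\}$, apply this with $a=K_z$, $b=tD_\theta$, $g=h_z$ and $h=h_\theta$. The first two terms on the right are integrable by assumption. The subtracted term is at most their sum, so it is integrable too. On $\{K_z=0\}$ we have $D_\theta=0$ almost everywhere, since $z$ is dominating. Integrate and divide by $t$. ∎

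**Proof of Proposition 9.** An update at $k$ adds mass $t=\eta z_k/2$, and it occurs only if $G_k(z)\ge3\eta/4$. Since $z_kD_k\le K_z$, we have $K_z/(K_z+tD_k)\ge1-\eta/2$. Also $|h_z-h_k|\le1$. Proposition 8 gives
$$
F(z)-F(z+te_k)\ge t\big(G_k(z)-\eta/2\big)\ge t\eta/4 .
$$
Initially $F\le1$, and $F$ is never negative. The total added mass is therefore at most $4/\eta$, so every coordinate stays at most $5/\eta$. Each coordinate starts at $1/p$, and $\log(1+\eta/2)\ge\eta/3$. Hence each is updated at most $3\eta^{-1}\log(5p/\eta)$ times. At termination all estimates are at most $\eta$, so $G_k(z)\le5\eta/4$. ∎

## E The Gaussian sequence model

**Proof of Corollary 11.** The model is dominated by $P_0$. It is totally bounded, because $S^b$ is compact in $\ell_2$ and $\mathrm{TV}(P_\theta,P_{\theta'})\le\sqrt n\,\|\theta-\theta'\|_2/2$. We verify the hypothesis of Theorem 6 using the risk estimate of Robins and van der Vaart (2006).

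By adding and subtracting independent Gaussian noise, form two independent observations $X'$ and $X''$ of $\theta$, each with noise variance $2/n$. There is an estimator $T=T(X')$ such that, for every $\beta\in[b,2b]$,
$$
\sup_{\theta\in S^\beta}\mathbb E_\theta\|T-\theta\|_2^2=O\big(n^{-2\beta/(2\beta+1)}\big).
$$
The blockwise Stein estimator is one example (Tsybakov, 2009, Chapter 3). Projecting onto the closed convex set $S^b$ does not increase the error, so assume that $T\in S^b$.

Put $k=\lceil n^{2/(4b+1)}\rceil$ and $s^2=\sqrt k/n+4L^2k^{-2b}$, so that $s^2=O(n^{-4b/(4b+1)})$. Define
$$
R=\sum_{i\le k}(\theta_i-T_i)^2,\qquad U=\sum_{i\le k}\Big((X''_i-T_i)^2-\frac2n\Big).
$$
Since $\theta,T\in S^b$, we have $\|T-\theta\|_2^2\le R+s^2$. Given $X'$, the variable $U$ has mean $R$ and variance
$$
8k/n^2+8R/n\le8s^4+8Rs^2 .
$$

Consider $Y=\|T-\theta\|_2/\sqrt{U_++s^2}$. If $R\le s^2$ or $U\ge R/2$, then $Y\le\sqrt2$. If $R>s^2$, then $Y\le\sqrt{2R}/s$, and Chebyshev's inequality gives $\Pr(U<R/2\mid X')\le64s^2/R$. Hence $\mathbb E_\theta Y\le65\sqrt2<100$.

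Theorem 6 therefore applies with $\hat r=100\sqrt{U_++s^2}$ and $\eta=e^{-n}$. This gives the coverage claim.

The variance bound also gives $\mathbb E[U_+\mid X']=O(R+s^2)$. For $\beta\le2b$ we have $s^2=O(n^{-2\beta/(2\beta+1)})$, so
$$
\sup_{\theta\in S^\beta}\mathbb E_\theta\hat r^2=O\big(n^{-2\beta/(2\beta+1)}\big).
$$
Finally, $\mathbb E_\theta[\rho_\tau/\hat r]\le6/\tau+6/\delta$ for all $\theta$ and $n$. Markov's inequality, applied to $\hat r^2$ and to $\rho_\tau/\hat r$, gives the claim on the radius. ∎
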